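# Exponentiated gradient updates for quadratic programs: A short proof of the convergence bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a convex quadratic over a product of simplices by exponentiated gradient (EG) updates. We give a short, self-contained proof of the convergence theorem of Bartlett, Collins, McAllester and Taskar [1], including its constants. The proof consists of an identity, the sign of the second derivative of a function of one variable, and a telescoping sum. It uses neither the variance estimates of the original argument nor Pinsker's inequality, on which later and shorter analyses rely. It also gives a smaller constant and a wider range of learning rates than [1].

## 1 Introduction

A quadratic program (QP) over a product of simplices asks for probability vectors that jointly minimize a convex quadratic loss. For example, in the dual of the large margin problem for structured classification [10], each training example contributes a distribution over its candidate labels, which might be tag sequences or parse trees. Bartlett, Collins, McAllester and Taskar [1] solve these QPs with the EG updates of [5]. Their main theorem [1, Theorem 1] bounds the average loss over $T$ iterations.

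The proof in [1] bounds the divergence between successive iterates by a variance, and then bounds that variance by the decrease in the loss. A shorter analysis, which replaces the variance by Pinsker's inequality, is given in [4, 3]. The same argument in general form is now the standard analysis of mirror descent for smooth objectives [2, 6, 7], and it is the simplest one we know. However, it recovers only part of the theorem. It puts a coefficient of $1$ on the last term of the bound, while the coefficient in [1] approaches $1/2$ for small learning rates.

This paper proves the whole theorem from a single scalar inequality. The use of the Kullback-Leibler (KL) divergence as a potential is due to [5], and the idea of comparing successive iterates through the exact expansion of the loss comes from [4, 3]. Our contribution is Lemma 2, which makes this comparison in one step, coordinate by coordinate. The generalization bound in [1] is a separate result and is not treated here.

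We leave open the best possible coefficient at a given learning rate. Appendix A shows that it is at least $1/2$, so ours is optimal in the limit of small learning rates.

## 2 The Setting

Let $\Delta\subset\mathbb{R}^m$ be a product of $n$ simplices:

$$\Delta=\Big\{\bar\alpha:\ \alpha_{i,j}\ge 0\text{ for all }i,j;\ \ \sum_{j=1}^{m_i}\alpha_{i,j}=1\text{ for }i=1\ldots n\Big\}.$$

The loss is $Q(\bar\alpha)=\mathbf b\cdot\bar\alpha+\frac12\bar\alpha'\mathbf A\bar\alpha$, where $\mathbf A$ is symmetric and positive semidefinite. For $\bar u,\bar v\in\Delta$ with $\bar v$ strictly positive, the sum of the $n$ KL divergences is

$$\bar D(\bar u,\bar v)=\sum_{i,j}u_{i,j}\log\frac{u_{i,j}}{v_{i,j}},$$

where $0\log 0=0$. It is nonnegative because $\log x\le x-1$.

**Example: Large Margin Classification.** Suppose that label $y$ for example $i$ has loss $L_{i,y}$, and that $\Phi_{i,y}$ is the feature vector of the correct label minus that of $y$. The dual problem of [10], with slack penalty $C$, is the case $b_{i,y}=-CL_{i,y}$ and $A_{(i,y),(k,y')}=C^2\langle\Phi_{i,y},\Phi_{k,y'}\rangle$.

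## 3 Exponentiated gradient (EG) updates for quadratic programs

### 3.1 Form of the updates

The algorithm starts from a strictly positive $\bar\alpha^1\in\Delta$ and uses a learning rate $\eta>0$. For $t=1\ldots T$ it computes $\bar s^t=\nabla Q(\bar\alpha^t)$ and sets

$$\alpha^{t+1}_{i,j}=\frac{\alpha^t_{i,j}\exp(-\eta s^t_{i,j})}{\sum_k\alpha^t_{i,k}\exp(-\eta s^t_{i,k})}.\tag{1}$$

Every iterate is a strictly positive element of $\Delta$.

### 3.2 Convergence of the updates

The bound depends on the QP through the largest eigenvalue $\lambda$ of $\mathbf A$, and through the range of the gradient,

$$B=\max_{\bar\alpha\in\Delta}\Big(\max_{i,j}(\nabla Q(\bar\alpha))_{i,j}-\min_{i,j}(\nabla Q(\bar\alpha))_{i,j}\Big).$$

The coefficient in [1] is

$$c(\eta)=\frac{e^{\eta B}-1-\eta B}{\eta^2B^2}\cdot\frac{1}{1-\eta(B+\lambda)e^{\eta B}},$$

with the first factor read as $1/2$ when $B=0$. The second denominator must be positive. This requirement is implicit in [1], and Appendix A shows that it cannot be dropped.

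**Theorem 1 ([1]).** *If $\eta(B+\lambda)e^{\eta B}<1$, then every $\bar u\in\Delta$ satisfies*

$$\frac1T\sum_{t=1}^TQ(\bar\alpha^t)\le Q(\bar u)+\frac{\bar D(\bar u,\bar\alpha^1)}{\eta T}+c(\eta)\,\frac{Q(\bar\alpha^1)-Q(\bar\alpha^{T+1})}{T}.\tag{2}$$

*If $\eta=0.4/(B+\lambda)$, then every $\bar u\in\Delta$ satisfies*

$$Q(\bar\alpha^{T+1})\le\frac1T\sum_{t=1}^TQ(\bar\alpha^t)\le Q(\bar u)+2.5(B+\lambda)\frac{\bar D(\bar u,\bar\alpha^1)}{T}+1.5\,\frac{Q(\bar\alpha^1)-Q(\bar\alpha^{T+1})}{T}.\tag{3}$$

For the proof, define

$$z^t_{i,j}=\log\frac{\alpha^{t+1}_{i,j}}{\alpha^t_{i,j}},\qquad \kappa=2-\eta(B+\lambda).$$

The first lemma expands $Q$ about the current iterate.

**Lemma 1.** *For every $\bar v\in\Delta$,*

$$\eta\big(Q(\bar\alpha^t)-Q(\bar v)\big)=(\bar v-\bar\alpha^t)\cdot\bar z^t-\frac\eta2(\bar v-\bar\alpha^t)'\mathbf A(\bar v-\bar\alpha^t).$$

*Proof.* Put $\bar d=\bar v-\bar\alpha^t$, so that $Q(\bar v)-Q(\bar\alpha^t)=\bar d\cdot\bar s^t+\frac12\bar d'\mathbf A\bar d$. By (1), $z^t_{i,j}+\eta s^t_{i,j}$ does not depend on $j$. Since $\sum_j d_{i,j}=0$ for each $i$, we have $\bar d\cdot\bar z^t=-\eta\,\bar d\cdot\bar s^t$. ∎

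The second lemma bounds the progress made in one step.

**Lemma 2.** $\ \eta\big(Q(\bar\alpha^t)-Q(\bar\alpha^{t+1})\big)\ge\kappa\,\bar D(\bar\alpha^t,\bar\alpha^{t+1})$.

*Proof.* Fix $i,j$ and write $p=\alpha^t_{i,j}$ and $q=\alpha^{t+1}_{i,j}$. By (1) and the definition of $B$, we have $q/p\ge e^{-\eta B}\ge1-\eta B$. The function

$$f_{i,j}(x)=(x-q)\log\frac xq-\frac{\eta\lambda}2(x-q)^2-\kappa\Big(x\log\frac xq-x+q\Big)$$

satisfies $f_{i,j}(q)=f_{i,j}'(q)=0$ and

$$x f_{i,j}''(x)=1+\frac qx-\eta\lambda x-\kappa=\Big(\frac qx-1+\eta B\Big)+\eta\lambda(1-x).\tag{4}$$

For $x$ between $p$ and $q$, both terms on the right are nonnegative, since $q/x\ge\min\{1,q/p\}\ge 1-\eta B$ and $x\le1$. Hence $f_{i,j}(p)\ge0$.

Now apply Lemma 1 with $\bar v=\bar\alpha^{t+1}$, and use $\bar d'\mathbf A\bar d\le\lambda\|\bar d\|_2^2$. The terms $-p+q$ sum to zero over $i,j$, so

$$\eta\big(Q(\bar\alpha^t)-Q(\bar\alpha^{t+1})\big)-\kappa\,\bar D(\bar\alpha^t,\bar\alpha^{t+1})\ \ge\ \sum_{i,j}f_{i,j}(\alpha^t_{i,j})\ \ge\ 0.\qquad∎$$

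**Proof of Theorem 1.** In both parts of the theorem $\kappa>0$, so $Q(\bar\alpha^t)$ is non-increasing by Lemma 2. Apply Lemma 1 with $\bar v=\bar u$, drop the nonpositive quadratic term, and note that $-\bar\alpha^t\cdot\bar z^t=\bar D(\bar\alpha^t,\bar\alpha^{t+1})$. With Lemma 2 this gives

$$\eta\big(Q(\bar\alpha^t)-Q(\bar u)\big)\le\bar u\cdot\bar z^t+\frac\eta\kappa\big(Q(\bar\alpha^t)-Q(\bar\alpha^{t+1})\big).$$

Both terms on the right telescope, and $\sum_{t=1}^T\bar u\cdot\bar z^t=\bar D(\bar u,\bar\alpha^1)-\bar D(\bar u,\bar\alpha^{T+1})\le\bar D(\bar u,\bar\alpha^1)$. Therefore

$$Q(\bar\alpha^{T+1})\le\frac1T\sum_{t=1}^TQ(\bar\alpha^t)\le Q(\bar u)+\frac{\bar D(\bar u,\bar\alpha^1)}{\eta T}+\frac1\kappa\cdot\frac{Q(\bar\alpha^1)-Q(\bar\alpha^{T+1})}{T}.\tag{5}$$

The last numerator is nonnegative, so it remains to compare coefficients. For (2), the inequality $e^x-1-x\ge x^2/2$ for $x\ge0$ gives

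$$c(\eta)\ge\frac1{2-2\eta(B+\lambda)e^{\eta B}}\ge\frac1\kappa.$$

For (3), we have $1/\eta=2.5(B+\lambda)$ and $1/\kappa=0.625\le1.5$. ∎

The proof establishes (5) whenever $\eta(B+\lambda)<2$, and shows that the constant $1.5$ in (3) can be lowered to $0.625$.

## 4 Comparison with Earlier Proofs

The main proof in [1], the proofs in [4, 3], and the proof above all end with the same summation. They differ in how they control $\bar D(\bar\alpha^t,\bar\alpha^{t+1})$.

In [1] this takes three estimates. First, the divergence is written as a log moment generating function and bounded as in Bernstein's inequality. Second, the composition of $Q$ with the softmax map is expanded to second order, which requires its Hessian and a bound on mixed third moments. Third, a differential inequality controls the change in a variance along the step. Equation (4) replaces all three. Its two terms also show why $B$ and $\lambda$ enter through their sum. (Appendix D of [1] proves a different bound, with the minimizer as comparison vector, using the KKT conditions and a decomposition of the loss.)

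The argument of [4, 3], like its general versions [2, 6, 7], introduces the reverse divergence $\bar D(\bar\alpha^{t+1},\bar\alpha^t)$ and uses it to absorb the quadratic term. For a QP this step is justified by Pinsker's inequality, or by another form of strong convexity of the entropy. The outcome is Lemma 2 with $1$ in place of $\kappa$, under a condition on $\eta$ that has the advantage of not involving $B$. This is enough for (3). It is not enough for (2), since $c(\eta)<1$ whenever $\eta(B+\lambda)\le0.3$.

To reach (2) along that route, one would add a comparison between the forward and reverse divergences. The symmetry coefficient of [2] plays this role for general Bregman divergences, but it is zero for the entropy. A local comparison would be needed, such as the bound for bounded likelihood ratios in [8, Theorem 7 of the arXiv version]. Our proof uses neither this comparison nor the strong convexity inequality, and it never isolates the reverse divergence. It obtains the full theorem from the one computation (4), with no outside lemma. The general device of proving an inequality between divergences by comparing second derivatives of scalar functions is well known in information theory; see, for example, [9].

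## A A lower bound on the coefficient

This appendix is not needed for the proof of Theorem 1. Suppose that (2) holds with some coefficient $c$, depending only on $\eta$, $B$ and $\lambda$, in place of $c(\eta)$. We show that $c\ge1/2$ when $\lambda=0$ and $B>0$.

Take $n=1$, $T=1$, $\mathbf A=0$, and a vector $\mathbf b$ with range $B$. The update takes a strictly positive $\bar p$ to some $\bar q\ne\bar p$. By Lemma 1,

$$\eta\big(Q(\bar p)-Q(\bar q)\big)=J,\qquad\text{where } J=\bar D(\bar p,\bar q)+\bar D(\bar q,\bar p)>0.$$

With $\bar u=\bar q$, the bound reads $J\le\bar D(\bar q,\bar p)+cJ$. Replacing $\mathbf b$ by $-\mathbf b$ leaves $B$ unchanged and gives an update that takes $\bar q$ to $\bar p$, so also $J\le\bar D(\bar p,\bar q)+cJ$. Adding the two inequalities gives $c\ge1/2$.

In particular, no coefficient below $1/2$ is valid for all QPs at any learning rate. Moreover, (2) fails for one of these two problems when $\eta Be^{\eta B}>1$, because $c(\eta)$ is then negative.
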